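# A short proof of second-order sufficiency for Fokker–Planck ensemble optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order sufficient optimality condition of Körner and Borzì for Fokker–Planck ensemble control problems is proved using only the energy theory of linear parabolic equations. As in the original result, the space dimension is at most three, the drift and the running cost are affine in a bounded space-time dependent control, and the objective contains an $H^1$-cost with positive weight. An elementary product estimate and an exact formula for the increment of the objective replace the De Giorgi iteration and all Lipschitz estimates for derivatives of the control-to-state map. The proof also covers square integrable initial data and arbitrary convex sets of bounded $H^1$-controls.

**Mathematics Subject Classification.** 35Q84, 35Q93, 49J20, 49K20.

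**Keywords and phrases:** Fokker–Planck equation, ensemble optimal control, second-order sufficient conditions, quadratic growth.

## 1. Introduction

This paper concerns sufficient optimality conditions for the control of an ensemble of trajectories of a drift-diffusion process. In the approach proposed by Brockett [5], one controls a probability density rather than a single path, and the objective is an expected value. For Fokker–Planck (FP) models with space-time dependent controls, existence results and first-order conditions were obtained by Fleig and Guglielmi [9]. Second-order conditions were derived by Aronna and Tröltzsch [3] for tracking objectives and time-dependent controls. Körner and Borzì [11] treated ensemble objectives and space-time dependent controls; see also the thesis [10].

The state equation in [11] is the FP problem

$$
\begin{aligned}
&\partial_t p=\operatorname{div}F,\qquad F_i:=\sum_{j=1}^n\partial_{x_j}(a_{ij}\,p)-B[u]_i\,p &&\text{in }\Omega_T:=\,]0,T[\,\times\Omega,\\
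&F\cdot\hat n=0\ \text{ on }\,]0,T[\,\times\partial\Omega,\qquad p(0)=p_0&&\text{in }\Omega\subset\mathbb R^n,
\end{aligned}\tag{1.1}
$$

with drift $B[u]=Mu+c$ and outward normal $\hat n$. The functional to be minimized is

$$
J(p,u)=\int_{\Omega_T}\mathcal R[u]\,p\,\mathrm dt\,\mathrm dx+\int_\Omega\mathcal T\,p(T)\,\mathrm dx+\frac\gamma2\|u\|_{H^1(\Omega_T)}^2,\qquad \mathcal R[u]=\alpha\cdot u+\beta. \tag{1.2}
$$

The main result of [11], Theorem 7.2 together with Corollary 7.6, concerns $n\le3$, $\gamma>0$ and box constraints. It states that if the reduced cost functional has a positive second derivative in all non-zero critical directions at a stationary control, then this control is a local minimizer with quadratic growth in $H^1(\Omega_T)$.

The difficulty lies in the product of state and control in the flux. In [11], this product is handled by an $L^\infty$-estimate obtained by a De Giorgi iteration. That estimate leads to Lipschitz bounds for the control-to-state map and its first two derivatives. These bounds are then used to verify the hypotheses of an abstract theorem of Casas and Tröltzsch [6].

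We show that none of these steps is needed. For $n\le 3$, a function in $H^1(\Omega_T)$ is bounded in $L^3(\Omega)$ uniformly in time, while a function of finite energy belongs to $L^2(0,T;L^6(\Omega))$. Their product is therefore square integrable:

$$
\|y\,v\|_{L^2(\Omega_T)}\le C\,\|y\|_{L^2(0,T;H^1(\Omega))}\,\|v\|_{H^1(\Omega_T)}. \tag{1.3}
$$

Consequently, the perturbed state is the sum of a geometric series in the energy space. This series gives both derivatives of the reduced cost and a cubic bound for the Taylor remainder. All derivatives are evaluated at one fixed control, and no pointwise bound on any state is used. This also matters for correctness, because for $n=3$ the $L^\infty$-estimate fails in the range of exponents used in [11]; see Remark 5.3.

The individual tools have well-known precedents. For time-dependent controls, Aronna and Tröltzsch [3] estimate the same product by the norms of the state in $C([0,T];L^2(\Omega))$ and of the control in $L^2(0,T)$. In (1.3), it is the control that is bounded in time, by the classical Sobolev trace inequality. Exact expansions of the cost and cubic remainder bounds are used by Aronna, Bonnans and Kröner [2, Sect. 3.1] for bilinear systems with a scalar time-dependent control and a bounded control operator. An exact increment formula for FP models appears in Chertovskih, Pogodaev, Staritsyn and Aguiar [7, Sect. 3.1]. The final argument by contradiction is the standard one for Legendre forms [4], and variants of it appear in [6, 11]. Our contribution is the observation that (1.3) makes this elementary scheme work for the problem of [11] with no additional assumptions.

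In Section 2, we recall the weak formulation of (1.1) and prove (1.3). Sections 3 and 4 contain the expansions of the state and of the reduced cost. The sufficient condition is proved in Section 5, which is followed by a short conclusion.

### Notation and general assumptions

Throughout, $n\in\{1,2,3\}$, $m\in\mathbb N$, $T>0$, $\gamma>0$, and $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain. The symmetric matrix $a=(a_{ij})$ satisfies $a\xi\cdot\xi\ge\theta|\xi|^2$ a.e. on $\Omega_T$, for all $\xi\in\mathbb R^n$ and some $\theta>0$. We assume

$$
\begin{gathered}
a_{ij}\in W^{1,\infty}(\Omega_T),\quad M\in L^\infty(\Omega_T)^{n\times m},\quad c\in L^\infty(\Omega_T)^n,\\
\alpha\in L^\infty(\Omega_T)^m,\quad \beta\in L^\infty(\Omega_T),\quad p_0,\mathcal T\in L^2(\Omega).
\end{gathered}
$$

We use the spaces

$$
\begin{aligned}
H&:=H^1(\Omega_T)^m, & U&:=H\cap L^\infty(\Omega_T)^m,\\
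Y&:=L^2(0,T;H^1(\Omega)),\quad & W(0,T)&:=\{y\in Y:\dot y\in L^2(0,T;H^1(\Omega)')\},
\end{aligned}
$$

with $\|u\|_U=\|u\|_H+\|u\|_\infty$. For scalar and vector valued functions, $\|\cdot\|_r$ is the norm of $L^r(\Omega_T)$ and $(\cdot,\cdot)$ is the scalar product of $L^2(\Omega_T)$. The duality between $H^1(\Omega)'$ and $H^1(\Omega)$ is written $\langle\cdot,\cdot\rangle$, and $\nabla$ acts on $x$ only.

We rely on the following three textbook results. No result of [11] is used.

**(R1)** *Sobolev and Rellich theorems* [1]. Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, such as $\Omega$ or $\Omega_T$. Then $C^\infty(\overline D)$ is dense in $H^1(D)$. The space $H^1(D)$ embeds compactly into $L^2(D)$, continuously into $L^4(D)$ if $d\le4$, and continuously into $L^6(D)$ if $d\le3$.

**(R2)** *Integration by parts* [8, Ch. XVIII]. The space $W(0,T)$ embeds continuously into $C([0,T];L^2(\Omega))$, and for $y,q\in W(0,T)$,

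$$
\int_0^T\big(\langle\dot y,q\rangle+\langle\dot q,y\rangle\big)\,\mathrm dt=\int_\Omega\big(y(T)q(T)-y(0)q(0)\big)\,\mathrm dx .
$$

**(R3)** *Lions' theorem* [8, Ch. XVIII], [12, Ch. 3]. Let $\mathcal A_t$ be bilinear forms on $H^1(\Omega)$ that are measurable in $t$. Suppose that there are $c_1,c_2,c_3>0$ such that, for a.e. $t$ and all $\varphi,\psi\in H^1(\Omega)$,

$$
|\mathcal A_t(\varphi,\psi)|\le c_1\|\varphi\|_{H^1(\Omega)}\|\psi\|_{H^1(\Omega)},\qquad \mathcal A_t(\psi,\psi)\ge c_2\|\psi\|^2_{H^1(\Omega)}-c_3\|\psi\|^2_{L^2(\Omega)}.
$$

Then, for $f\in L^2(0,T;H^1(\Omega)')$ and $y_0\in L^2(\Omega)$, the problem $\dot y+\mathcal A_t(y,\cdot)=f$, $y(0)=y_0$ has a unique solution $y\in W(0,T)$. The linear map $(f,y_0)\mapsto y$ is bounded by a constant depending only on $c_1,c_2,c_3$ and $T$.

## 2. The Fokker–Planck problem and a product estimate

For $u\in U$, put $b[u]_i:=B[u]_i-\sum_j\partial_{x_j}a_{ij}$ and

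$$
\mathcal F_t[u](\varphi,\psi):=\int_\Omega\big(a\nabla\varphi-\varphi\,b[u]\big)\cdot\nabla\psi\,\mathrm dx,\qquad\varphi,\psi\in H^1(\Omega).
$$

These forms are bounded uniformly in $t$, and Young's inequality gives

$$
\mathcal F_t[u](\psi,\psi)\ge\frac\theta2\|\nabla\psi\|_{L^2(\Omega)}^2-\frac{\|b[u]\|_\infty^2}{2\theta}\|\psi\|_{L^2(\Omega)}^2 .
$$

Thus (R3) applies, with constants that depend on $u$ only through a bound for $\|u\|_\infty$. The following notion of solution is that of [11].

**Definition 2.1.** For $u\in U$, the state $G(u)$ is the unique $p\in W(0,T)$ such that

$$
\langle\dot p,\psi\rangle+\mathcal F_t[u](p,\psi)=0,\qquad p(0)=p_0. \tag{2.1}
$$

The reduced cost functional is $\hat J(u):=J(G(u),u)$.

Here and below, such equations are required to hold for a.e. $t$ and all $\psi\in H^1(\Omega)$. The next lemma is the only place where $n\le3$ enters.

**Lemma 2.2.** *(Product estimate)*

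*a) There exists $C_0>0$ such that $\|yv\|_2\le C_0\|y\|_Y\|v\|_H$ for all $y\in Y$ and $v\in H$.*

*b) If $y_k\rightharpoonup y$ in $Y$ and $v^k\rightharpoonup v$ in $H$, then $y_kv^k\rightharpoonup yv$ in $L^2(\Omega_T)^m$.*

*Proof.* a) First let $v$ be smooth on $\overline{\Omega_T}$. The $C^1$-function $t\mapsto\int_\Omega|v(t)|^3\,\mathrm dx$ is bounded by its mean value plus the $L^1$-norm of its derivative. Since $\Omega_T$ has dimension at most four, the Cauchy–Schwarz inequality and (R1) give

$$
\sup_{0\le t\le T}\|v(t)\|_{L^3(\Omega)}^3\le\frac1T\|v\|_3^3+3\|v\|_4^2\,\|\partial_tv\|_2\le C\|v\|_H^3 .
$$

By Hölder's inequality and the embedding $H^1(\Omega)\subset L^6(\Omega)$,

$$
\|yv\|_2^2\le\int_0^T\|y(t)\|_{L^6(\Omega)}^2\|v(t)\|_{L^3(\Omega)}^2\,\mathrm dt\le C_0^2\|y\|_Y^2\|v\|_H^2 .
$$

A general $v\in H$ is a limit of smooth functions, both in $H$ and almost everywhere. Fatou's lemma extends the estimate to it.

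b) Let $\varphi\in L^\infty(\Omega_T)^m$. By (R1), $v^k\cdot\varphi\to v\cdot\varphi$ strongly in $L^2(\Omega_T)$, while $y_k\rightharpoonup y$ in that space. Hence $(y_kv^k,\varphi)\to(yv,\varphi)$. This suffices, because such $\varphi$ are dense in $L^2(\Omega_T)^m$ and $\|y_kv^k\|_2$ is bounded by a). □

## 3. Expansion of the control-to-state map

Fix $\bar u\in U$ and write $\bar p:=G(\bar u)$. For $f\in L^2(\Omega_T)^n$, let $Pf:=z\in W(0,T)$ be the solution of

$$
\langle\dot z,\psi\rangle+\mathcal F_t[\bar u](z,\psi)=\int_\Omega f\cdot\nabla\psi\,\mathrm dx,\qquad z(0)=0. \tag{3.1}
$$

By (R3), $P:L^2(\Omega_T)^n\to Y$ is linear and bounded. By Lemma 2.2 a), the bilinear map $(v,y)\mapsto K_vy:=P(y\,Mv)$ is therefore well defined, and there is $\kappa>0$ such that

$$
\|K_vy\|_Y\le\kappa\|v\|_H\|y\|_Y,\qquad v\in H,\ y\in Y. \tag{3.2}
$$

**Lemma 3.1.** *Let $h\in U$ and $p:=G(\bar u+h)$. Then $p-\bar p=K_hp$. If $\kappa\|h\|_H\le\frac12$, then*

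$$
p=\sum_{j=0}^\infty K_h^j\,\bar p\quad\text{in }Y. \tag{3.3}
$$

*Proof.* We have $\mathcal F_t[\bar u+h](p,\psi)=\mathcal F_t[\bar u](p,\psi)-\int_\Omega p\,Mh\cdot\nabla\psi\,\mathrm dx$. Subtracting the equations (2.1) for $p$ and $\bar p$ shows that $p-\bar p$ solves (3.1) with $f=p\,Mh$. Thus $(I-K_h)p=\bar p$. Under the smallness assumption, $K_h$ has norm at most $\frac12$ on $Y$, and (3.3) is the Neumann series. □

## 4. The reduced cost functional and first-order conditions

The adjoint state associated with $\bar u$ is the solution $q\in W(0,T)$ of

$$
-\langle\dot q,\psi\rangle+\mathcal F_t[\bar u](\psi,q)=\int_\Omega\mathcal R[\bar u]\,\psi\,\mathrm dx,\qquad q(T)=\mathcal T. \tag{4.1}
$$

It exists by (R3), applied to the transposed forms after reversing time. We set

$$
g:=\alpha+M^{\top}\nabla q\in L^2(\Omega_T)^m .
$$

**Lemma 4.1.** *(Increment formula) For $h\in U$ and $p:=G(\bar u+h)$,*

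$$
\hat J(\bar u+h)-\hat J(\bar u)=(g,p\,h)+\gamma\langle\bar u,h\rangle_H+\frac\gamma2\|h\|_H^2. \tag{4.2}
$$

*Proof.* The difference $z:=p-\bar p$ solves (3.1) with $f=p\,Mh$. Test this equation with $q$, test (4.1) with $z$, subtract, and integrate in time. The terms containing $\mathcal F_t[\bar u]$ cancel, and (R2) yields

$$
\int_\Omega\mathcal T z(T)\,\mathrm dx+(\mathcal R[\bar u],z)=(p\,Mh,\nabla q).
$$

Since $\mathcal R[\bar u+h]\,p-\mathcal R[\bar u]\,\bar p=\mathcal R[\bar u]\,z+p\,\alpha\cdot h$, the increment of the first two terms of (1.2) equals $(g,p\,h)$. Expanding the square in the third term gives (4.2). □

**Lemma 4.2.** *The functional $\hat J$ is of class $C^\infty$ on $U$. Its first two derivatives at $\bar u$ have unique continuous extensions to $H$, given by*

$$
\hat J'(\bar u)v=(g,\bar p\,v)+\gamma\langle\bar u,v\rangle_H,\qquad \hat J''(\bar u)v^2=2\big(g,(K_v\bar p)\,v\big)+\gamma\|v\|_H^2. \tag{4.3}
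$$

*Moreover, there is a constant $C_1$ such that, for all $h\in U$ with $\kappa\|h\|_H\le\frac12$,*

$$
\Big|\hat J(\bar u+h)-\hat J(\bar u)-\hat J'(\bar u)h-\tfrac12\hat J''(\bar u)h^2\Big|\le C_1\|h\|_H^3. \tag{4.4}
$$

*Proof.* For such $h$, Lemma 2.2 a) allows us to insert (3.3) into (4.2) term by term:

$$
(g,p\,h)=\sum_{j=0}^\infty\big(g,(K_h^j\bar p)\,h\big).
$$

The term of index $j$ is the value at $(h,\dots,h)$ of the $(j+1)$-linear form

$$
(v_0,\dots,v_j)\mapsto\big(g,(K_{v_1}\cdots K_{v_j}\bar p)\,v_0\big).
$$

By Lemma 2.2 a) and (3.2), the norm of this form on $H$, and hence on $U$, is at most $A\kappa^j$, where $A:=C_0\|g\|_2\|\bar p\|_Y$.

Thus, near the arbitrary point $\bar u\in U$, the functional $\hat J$ is the sum of a power series with positive radius of convergence. It is therefore smooth, and the terms of degree one and two give (4.3). The extensions are unique because $U$ is dense in $H$. The remaining terms are bounded by $\sum_{j\ge2}A\kappa^j\|h\|_H^{j+1}\le2A\kappa^2\|h\|_H^3$, which proves (4.4). □

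In [11, (6.13)], the term containing $\nabla q$ has the opposite sign, owing to a sign slip in [11, (4.9)]. This does not affect the statement of the sufficient condition, which refers to the derivatives of $\hat J$ themselves.

The admissible set of [11] is

$$
U_{\mathrm{ad}}^H:=\{u\in U:\ u_i^{\min}\le u_i\le u_i^{\max}\ \text{a.e. on }\Omega_T,\ i=1,\dots,m\},
$$

where $u^{\min}$ and $u^{\max}$ are bounded and measurable. The next corollary is not needed in Section 5. It shows that the same lemmas also recover existence and the first-order condition for $\gamma>0$.

**Corollary 4.3.** *If $U_{\mathrm{ad}}^H\neq\emptyset$, then $\hat J$ attains its minimum on $U_{\mathrm{ad}}^H$. Every local minimizer $\bar u$ satisfies $\hat J'(\bar u)(u-\bar u)\ge0$ for all $u\in U_{\mathrm{ad}}^H$.*

*Proof.* By (R3), the admissible states are bounded in $W(0,T)$, so the first two terms of (1.2) are bounded. A minimizing sequence $(u^k)$ is therefore bounded in $H$. Along a subsequence, $u^k\rightharpoonup\bar u$ in $H$ and $G(u^k)$ converges weakly in $Y$. The limit $\bar u$ is admissible, since $U_{\mathrm{ad}}^H$ is closed and convex in $H$.

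Lemma 2.2 b) gives $G(u^k)(u^k-\bar u)\rightharpoonup0$ in $L^2(\Omega_T)^m$. Hence (4.2) implies $\liminf_k\hat J(u^k)\ge\hat J(\bar u)$, and $\bar u$ is a minimizer. The variational inequality follows by differentiating along admissible segments. □

## 5. Second-order sufficient conditions

Let $\mathcal U\subset U$ be convex. For $\bar u\in\mathcal U$, we denote the feasible and the critical directions by

$$
S_{\bar u}:=\{\lambda(u-\bar u):\lambda>0,\ u\in\mathcal U\},\qquad C_{\bar u}:=\big\{v\in\overline{S_{\bar u}}^{\,H}:\hat J'(\bar u)v=0\big\}.
$$

**Theorem 5.1.** *(Quadratic growth) Let the general assumptions hold, in particular $n\le3$ and $\gamma>0$. Let $\mathcal U\subset U$ be convex, and let $\bar u\in\mathcal U$ satisfy*

$$
\hat J'(\bar u)(u-\bar u)\ge0,\qquad u\in\mathcal U, \tag{5.1}
$$

$$
\hat J''(\bar u)v^2>0,\qquad v\in C_{\bar u}\setminus\{0\}. \tag{5.2}
$$

*Then there exist $\varepsilon,\delta>0$ such that*

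$$
\hat J(u)\ge\hat J(\bar u)+\frac\delta2\|u-\bar u\|_H^2\qquad\text{for all }u\in\mathcal U\text{ with }\|u-\bar u\|_H<\varepsilon .
$$

*In particular, $\bar u$ is a strict local minimizer of $\hat J$ on $\mathcal U$ with respect to the $H^1(\Omega_T)$-norm.*

*Proof.* If the assertion fails, there are $u^k\in\mathcal U$ such that

$$
0<\rho_k:=\|u^k-\bar u\|_H<\frac1k,\qquad\hat J(u^k)<\hat J(\bar u)+\frac{\rho_k^2}{2k}.
$$

The directions $v^k:=(u^k-\bar u)/\rho_k\in S_{\bar u}$ have norm one. Along a subsequence, $v^k\rightharpoonup v$ in $H$, with $\|v\|_H\le1$. For large $k$, the expansion (4.4) gives

$$
\frac{2}{\rho_k}\,\hat J'(\bar u)v^k+\hat J''(\bar u)(v^k)^2\le\frac1k+2C_1\rho_k. \tag{5.3}
$$

The first term on the left is non-negative by (5.1), and the second is bounded. Hence $0\le\hat J'(\bar u)v^k\le C\rho_k$, which implies $\hat J'(\bar u)v=0$. Since $S_{\bar u}$ is convex, its closure is weakly closed. Therefore $v\in C_{\bar u}$.

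By (3.2), the linear map $w\mapsto K_w\bar p$ is bounded from $H$ to $Y$, so $K_{v^k}\bar p\rightharpoonup K_v\bar p$ in $Y$. Now (4.3) and Lemma 2.2 b) yield

$$
\lim_{k\to\infty}\hat J''(\bar u)(v^k)^2=2\big(g,(K_v\bar p)\,v\big)+\gamma=\hat J''(\bar u)v^2+\gamma\big(1-\|v\|_H^2\big).
$$

By (5.3) and (5.1), this limit is at most zero. However, it equals $\gamma>0$ if $v=0$, and it is positive by (5.2) if $v\ne0$. This is a contradiction. □

**Remark 5.2.** For $\mathcal U=U_{\mathrm{ad}}^H$, conditions (5.1) and (5.2) are assumption (A3) of [11], with the same critical cone. Theorem 5.1 thus contains Corollary 7.6 of [11] and the growth estimate (7.1) of its Theorem 7.2, which concerns admissible controls, as in its proof there. In [11] it is also assumed that $p_0$ is a bounded probability density and that $U_{\mathrm{ad}}^H$ has interior points in $U$. Neither assumption is needed here.

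**Remark 5.3.** For $n=3$, Theorem 3.2 of [11] asserts in particular that

$$
\|Pf\|_\infty\le C\big(\|f\|_r+\|Pf\|_r\big) \tag{5.4}
$$

for $r>20/7$, and Lemma 7.5 there uses this estimate with $r<4$. However, (5.4) fails in general for $r<n+2$.

To see this, let $a=I$ and $b[\bar u]=0$. Choose $(t_0,x_0)\in\Omega_T$ and $0\neq\phi\in C_c^\infty(\mathbb R^{1+n})$. For small $\lambda>0$, put

$$
\phi_\lambda(t,x):=\lambda\,\phi\Big(\frac{t-t_0}{\lambda^2},\frac{x-x_0}{\lambda}\Big),\qquad z_\lambda:=\partial_{x_1}\phi_\lambda,\qquad f_\lambda:=\nabla z_\lambda-(\partial_t\phi_\lambda)\,e_1 .
$$

An integration by parts in $x_1$ shows that $z_\lambda=Pf_\lambda$. The norm $\|z_\lambda\|_\infty$ is positive and independent of $\lambda$, whereas $\|f_\lambda\|_r+\|z_\lambda\|_r=O(\lambda^{(n+2)/r-1})$ tends to zero as $\lambda\to0$. Theorem 5.1 shows that the sufficient condition of [11] nevertheless holds in dimension three.

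## 6. Conclusion

The second-order sufficient condition of [11] was proved under its original restrictions $n\le3$ and $\gamma>0$, and under weaker assumptions on the initial state and the admissible set. Besides textbook results, the proof consists of a product estimate, a Neumann series, one duality identity and the standard compactness argument. The case $\gamma=0$ and the variants with averaged control costs in Section 8 of [11] were not considered.
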